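# Exact minimax constants for goodness-of-fit testing of densities and multinomials under local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a sample has a given density $f_0$ when only non-interactive $\alpha$-locally differentially private views of it are observed. For uniform $f_0$ and bounded $\alpha$, Lam-Weil, Laurent and Loubes found the minimax separation distance over a Besov ball up to unspecified constants. We determine it up to a factor $1+o(1)$, for every continuous positive $f_0$ and throughout the range of $\alpha$ in which privacy changes the rate. The null density and the privacy level enter through a single number $\Omega(f_0,\alpha)$, which multiplies the sample size. This number has a phase transition. It equals $\sinh^2(\alpha/2)$ if $\|f_0\|_2\le\coth(\alpha/2)$. Otherwise it is strictly larger, by a factor that can approach 4. A two-stage privacy mechanism attains the bound in both regimes. The same proofs give the exact constant for multinomials.

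**Keywords:** local differential privacy; non-interactive privacy; goodness-of-fit testing; exact minimax constants; Besov balls.

## 1. Introduction

In the local model of differential privacy, which goes back to randomized response [20], each person randomizes their own record before anyone else sees it. This protection is paid for in sample size. Convergence rates describe the price only partly: they cannot rank two mechanisms with the same rate, and they do not say how many participants a study needs.

We compute the price exactly for goodness-of-fit testing. The hidden variables $X_1,\dots,X_n$ are i.i.d. with density $f$ on $[0,1]$, and the null hypothesis is $f=f_0$. The minimax separation distance $\rho_n^*$ is the smallest $\mathbb L_2$-distance from $f_0$ at which some privacy mechanism and some test detect every smooth alternative with prescribed error probabilities.

Without privacy, this distance has order $n^{-2s/(4s+1)}$ for smoothness $s$ [11]. Exact constants go back to Ermakov [8] in Gaussian white noise; see also [12].

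The minimax theory of local privacy was developed in [7]. Our starting point is the main theorem of Lam-Weil, Laurent and Loubes [16]. For uniform $f_0$, a Haar Besov ball, non-interactive mechanisms and large samples, it states that
$$
c\big[(nz_\alpha^2)^{-\frac{2s}{4s+3}}\vee n^{-\frac{2s}{4s+1}}\big]\le\rho_n^*\le C\big[(n\alpha^2)^{-\frac{2s}{4s+3}}\vee n^{-\frac{2s}{4s+1}}\big],\qquad z_\alpha=2\sinh(2\alpha).\tag{1}
$$
This leaves open the constant, the order when $\alpha$ grows, and the lower bound for general $f_0$. In the same model, our contributions are as follows.

- We replace (1) by an asymptotic equality, valid whenever $n\alpha^2\to\infty$ and $e^\alpha=o(n^{2/(4s+1)})$. For larger $\alpha$, we show that the non-private rate is attained.
- The equality holds for every continuous positive $f_0$.
- We identify exactly which null densities are as hard to test as the uniform one.
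- We construct a mechanism and a test that attain the constant, for densities and for multinomials.

Other work on this problem concerns rates. Discrete distributions are treated in [1, 2], and in [5] for all privacy levels under $\ell_1$ separation. Hölder densities are treated in [6], the quadratic functional in [4], two-sample testing in [14, 17], and a composite null in [15]. Exact locally private constants are known for estimating a multinomial [21] and in regular parametric models [18]. We know of no earlier one for a nonparametric testing problem.

Several ingredients are borrowed. Adapting the prior to the information operator of the channel is the idea of [1, 16]. The quantity $\sinh^2(\alpha/2)$ already governs frequency estimation [19, 21], and the simplest case of our mechanism is the optimized unary encoding of [19]. Our statistic has the form of the one in [16]. Identifying the limit of a likelihood ratio from its second moment follows the reasoning of [13]. The new ingredients are the functional $\Omega$, the two-stage mechanism, and a duality argument that builds a prior against an arbitrary channel without losing a constant.

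Section 2 gives the setting and the results. Section 3 treats the lower bound and Section 4 the upper bound. Section 5 studies $\Omega$, and Section 6 is a discussion. The longer proofs are in the Appendix.

Limits are taken as $n\to\infty$, and $\alpha$ may depend on $n$. Constants $c,C$ may depend on $f_0,s,R,\gamma,\beta$ and on a tolerance $\varepsilon$, but never on $n$, $\alpha$ or the channel. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $|B|$ for the length of an interval $B$.

## 2. Setting

### 2.1. Local differential privacy

Put
$$
K=e^\alpha,\qquad \omega=\sinh^2(\alpha/2)=\frac{(K-1)^2}{4K}.
$$
A non-interactive $\alpha$-private channel is a family of Markov kernels $Q_1,\dots,Q_n$ such that $Q_i(S|x)\le KQ_i(S|x')$ for all $S,x,x'$. The kernels may differ, and their output spaces are arbitrary. Given the sample, the views $Z_i\sim Q_i(\cdot|X_i)$ are drawn independently. Their joint law is $\mathbb P_f$, and $\mathbb P_0=\mathbb P_{f_0}$.

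### 2.2. A common setting for discrete and continuous distributions

The density $f_0$ is fixed, continuous and positive on $[0,1]$. At resolution $L$, the *cells* are $I_k=[k/L,(k+1)/L)$ for $0\le k<L$. We write $p_k=\int_{I_k}f$ and $p_k^0=\int_{I_k}f_0$.

In the **continuous case**, let $\Pi_j$ be the orthogonal projection onto the span of the $2^j$ Haar wavelets of level $j$. For $s,R>0$, the alternatives are those of [16]:
$$
\mathcal B_{s,2,\infty}(R)=\big\{f\text{ a density}:\ \|\Pi_j(f-f_0)\|_2^2\le r_j\text{ for all }j\ge0\big\},\qquad r_j=R^24^{-js}.
$$
The distance to the null is $\|f-f_0\|_2$.

In the **discrete case**, $L=d$ and the channel sees only the cell containing $X_i$. The class $\mathcal D_d$ consists of all probability vectors $p$, and the distance to the null is $\sqrt d\,|p-p^0|$. This equals $\|f-f_0\|_2$ when $f-f_0$ is constant on cells. A channel on cells is also a channel on $[0,1]$, so a lower bound that uses such densities applies to $\mathcal D_d$.

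### 2.3. Separation distances

Fix $\gamma,\beta>0$ with $\gamma+\beta<1$. For a class $\mathcal C$, let $\rho_n^*(\mathcal C)$ be the infimum of the $\rho$ for which some non-interactive $\alpha$-private channel and some test of level $\gamma$ have second kind error at most $\beta$ at every member of $\mathcal C$ at distance greater than $\rho$. With $\Phi$ the standard normal distribution function, put
$$
u=\Phi^{-1}(1-\gamma)+\Phi^{-1}(1-\beta)>0.
$$

### 2.4. Overview of the results

A *design* is a finite family $(a_z,q_z)_z$ of numbers $a_z>0$ and measurable functions $q_z$ on $[0,1]$ such that
$$
a_z\le q_z\le Ka_z,\qquad \sum_zq_z=1.
$$
Its *profile* is the function
$$
h(x)=\sum_z\frac{(q_z(x)-a_z)(Ka_z-q_z(x))}{\pi_z},\qquad \pi_z=\int q_zf_0 .
$$
Define
$$
\Omega=\Omega(f_0,\alpha)=\sup_{\text{designs}}\|h\|_{-2},\qquad \|h\|_{-2}=\Big(\int_0^1h^{-2}\Big)^{-1/2}.
$$
The *trivial design* has a single label, with $q=1$ and $a=(K+1)/(2K)$. Its profile is $h\equiv\omega$. Profiles form a convex set: to mix two designs, multiply them by $t$ and $1-t$ and take their union. Theorem 5.1 shows that
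$$
\omega\le\Omega<4\omega,\qquad\text{and}\qquad \Omega=\omega\iff\|f_0\|_2\le\coth(\alpha/2).\tag{2}
$$

**Continuous case.**

**Theorem 2.1.** *If $n\alpha^2\to\infty$ and $e^\alpha=o(n^{2/(4s+1)})$, then $\rho_n^*(\mathcal B_{s,2,\infty}(R))=(1+o(1))\varrho_n$, where*
$$
\varrho_n^2=\min_{L\in\{1,2,4,\dots\}}\left\{\frac{R^2L^{-2s}}{1-4^{-s}}+\frac{\sqrt2\,u\,L^{3/2}}{n\,\Omega(f_0,\alpha)}\right\}.\tag{3}
$$

**Corollary 2.2.** *If $f_0$ is uniform and $n\alpha^2\to\infty$, then, with no upper restriction on $\alpha$,*
$$
\rho_n^*(\mathcal B_{s,2,\infty}(R))\asymp\big(n\sinh^2(\alpha/2)\big)^{-2s/(4s+3)}\vee n^{-2s/(4s+1)}.
$$

**Comments.**

1. By (2), formula (3) is fully explicit for uniform $f_0$. It is also explicit for any $f_0$ once $\alpha$ is small enough.
2. Neither side of (1) has the right dependence on large $\alpha$. The non-private rate is reached at $\alpha=\frac2{4s+1}\log n$, whereas the upper bound in (1) needs $\alpha$ of order $n^{1/(4s+1)}$.
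3. Minimizing over real $L$ in (3) gives
$$
\frac{4s+3}{3}\Big(\frac{R^2}{1-4^{-s}}\Big)^{\frac3{4s+3}}\Big(\frac{3\sqrt2\,u}{4s\,n\Omega}\Big)^{\frac{4s}{4s+3}}.
$$
The restriction to powers of two multiplies this by a periodic function of $\log(n\Omega)$. By Theorem 2.1, no mechanism removes this oscillation.

**Discrete case.**

**Theorem 2.3.** *If $d\to\infty$, $e^\alpha=o(d)$ and $d^{3/2}\log d=o(n\omega)$, then $\rho_n^*(\mathcal D_d)=(1+o(1))\varrho_n$, where*
$$
\varrho_n^2=\frac{\sqrt2\,u\,d^{3/2}}{n\,\Omega(f_0,\alpha)}.
$$

**Conventions for the proofs.** From now on, $L$ is a minimizer in (3) in the continuous case, and $L=d$ in the discrete case. In both cases,
$$
L\to\infty,\qquad K/L\to0,\qquad \varrho_n^2\asymp\frac{L^{3/2}}{n\omega},\qquad \varrho_n^2\log L\to0.\tag{4}
$$
In the discrete case this follows from the hypotheses and (2). In the continuous case, (2) gives $L\asymp(n\omega)^{2/(4s+3)}$ and $\varrho_n\asymp L^{-s}$, and $K/L\asymp(K^{4s+1}/n^2)^{1/(4s+3)}$ when $K\ge2$. Since $\omega\le K$, we also have $\omega\le L$ for large $n$.

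Fix $\varepsilon\in(0,1/8)$. Choose $j_0$ such that $\sup_Bf_0\le(1+\varepsilon)\inf_Bf_0$ on every interval $B$ of length at most $2^{1-j_0}$. The points $\lfloor mL2^{-j_0}\rfloor/L$, $0\le m\le2^{j_0}$, cut $[0,1]$ into *blocks*. Blocks are unions of cells, and for large $n$ their lengths lie in $[2^{-j_0-1},2^{1-j_0}]$. In the continuous case they are the dyadic intervals of length $2^{-j_0}$.

Let $\bar q$ be the function obtained by averaging $q$ over each block. For $q\ge0$,
$$
\int\bar qf_0\le(1+\varepsilon)\int qf_0.\tag{5}
$$

## 3. Lower bound

Bounding total variation by a chi-squared divergence loses a constant. We use the following lemma instead.

**Lemma 3.1.** *Let $\bar{\mathbb P}$ be a sequence of laws with likelihood ratios $\Lambda$ with respect to $\mathbb P_0$, and let $v\ge0$. Suppose that $\limsup\mathbb E_0\Lambda^2\le e^{v^2}$. Suppose also that some statistic $T$ converges in law to $\mathcal N(0,v^2)$ under $\mathbb P_0$ and to $\mathcal N(v^2,v^2)$ under $\bar{\mathbb P}$. Then all tests $\Delta$ with $\limsup\mathbb E_0\Delta\le\gamma$ satisfy*
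$$
\limsup\bar{\mathbb P}(\Delta=1)\le\Phi\big(v-\Phi^{-1}(1-\gamma)\big).
$$

**Theorem 3.2.** *Under the hypotheses of Theorem 2.1 or Theorem 2.3, $\liminf\rho_n^*/\varrho_n\ge1$.*

**Sketch of proof.** Averaging a channel over blocks gives a design. The profile of this design bounds the trace, on each block, of the information operator $H$ of the channel. We draw $f-f_0$ from a Gaussian law whose covariance $\Sigma$ has the largest trace compatible with the Besov constraints and with $n\|H^{1/2}\Sigma H^{1/2}\|_F\le\sqrt2u$.

The operator $H$ may mix wavelet levels arbitrarily, but the dual problem can be bounded using only the diagonal of $H$. This bound is concave in the level weights, so it is smallest at weights 0 and 1, which gives (3). A spectral truncation then makes the prior regular enough for Lemma 3.1. The full proof is in Section A.3.

## 4. Definition of a test and privacy mechanism

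### 4.1. Privacy mechanism

**Lemma 4.1.** *There is a design, constant on blocks, such that*
$$
\|h\|_{-2}\ge(1-3\varepsilon)\Omega,\qquad \varepsilon\omega\le h\le4\omega,\qquad q_z\le C\pi_z\ \text{ for all }z.
$$

*Proof.* Start from a design with $\|h\|_{-2}\ge(1-\varepsilon)\Omega$ and replace each $q_z$ by $\bar q_z$. By (5) and the concavity of $q\mapsto(q-a)(Ka-q)$, the new profile is at least $\bar h/(1+\varepsilon)$. Jensen's inequality gives $\|\bar h\|_{-2}\ge\|h\|_{-2}$. Now mix in the trivial design with weight $\varepsilon$. This gives both lower bounds, since $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$.

Every profile is at most $4\omega$, by (8) below. Finally, a nonnegative function $q$ that is constant on blocks satisfies $q\le C\int qf_0$. ∎

Fix such a design. If $\|f_0\|_2\le\coth(\alpha/2)$, the trivial one will do. Let $q_{zk}$ and $h_k$ be the values of $q_z$ and $h$ on $I_k$, and put
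$$
y_{zk}=\frac{q_{zk}-a_z}{(K-1)a_z}\in[0,1].
$$
A person with $X\in I_m$ releases $(z,b_0,\dots,b_{L-1})$, generated in two stages.

1. Draw the label $z$ with probability $q_{zm}$.
2. Draw independent bits, with $b_k\sim\mathrm{Ber}(y_{zk})$ for $k\ne m$ and $b_m\sim\mathrm{Ber}(Ka_zy_{zm}/q_{zm})$.

Both stages depend on $X$, but the privacy budget does not have to be split between them.

**Lemma 4.2.** *This channel is well defined and $\alpha$-private.*

*Proof.* We have $q_{zm}=Ka_zy_{zm}+a_z(1-y_{zm})$, so the last Bernoulli parameter lies in $[0,1]$. Let $P_z=\bigotimes_k\mathrm{Ber}(y_{zk})$. For $x\in I_m$, the same identity gives
$$
Q(z,b|x)=a_zK^{b_m}P_z(b)=\big[q_{zm}+(K-1)a_z(b_m-y_{zm})\big]P_z(b).\tag{6}
$$
In the middle expression, only the factor $K^{b_m}\in\{1,K\}$ depends on $x$. ∎

### 4.2. Definition of the test

From the $i$-th view $(z,b)$, form the vector $U_i\in\mathbb R^L$ with coordinates
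$$
U_{ik}=\frac{(K-1)a_z(b_k-y_{zk})}{\pi_zh_k}.
$$
We show in Section A.4 that $\mathbb E_fU_i=p$. The test rejects when
$$
\hat T=\frac{\omega}{n\sqrt L}\sum_{i<l}\langle U_i-p^0,U_l-p^0\rangle
$$
exceeds its $(1-\gamma)$-quantile under $\mathbb P_0$. It therefore has level $\gamma$ for every $n$.

**Comment.** Under the null, $U_{ik}$ has variance $(1+o(1))/h_k$. For the trivial design, $1/h_k=1/\omega<4/\alpha^2$. On the same scale, the Laplace noise used in [16] has variance $8/\alpha^2$.

### 4.3. Upper bound for the second kind error

**Theorem 4.3.** *Assume (4). For large $n$, the second kind error of the test is at most $\beta$ for every probability vector $p$ such that*
$$
L|p-p^0|^2\ge(1+\varepsilon)\frac{\sqrt2\,u\,L^{3/2}}{n\|h\|_{-2}}.\tag{7}
$$

The proof is in Section A.4.

### 4.4. Upper bound for the separation distance

For $f\in\mathcal B_{s,2,\infty}(R)$ and $L=2^J$,
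$$
\|f-f_0\|_2^2\le L|p-p^0|^2+\sum_{j\ge J}r_j=L|p-p^0|^2+\frac{R^2L^{-2s}}{1-4^{-s}}.
$$
In the discrete case the squared distance is $L|p-p^0|^2$ itself. In both cases, Lemma 4.1 and Theorem 4.3 give
$$
\limsup(\rho_n^*/\varrho_n)^2\le\frac{1+\varepsilon}{1-3\varepsilon}.
$$
Since $\varepsilon$ is arbitrary, this bound and Theorem 3.2 prove Theorems 2.1 and 2.3.

## 5. Dependence on the null density

The next result uses only the definition of $\Omega$.

**Theorem 5.1.**

*(a) We have $\omega\le\Omega\le(\sqrt K-1)^2<4\omega$.*

*(b) We have $\Omega=\omega$ if and only if $\|f_0\|_2\le\coth(\alpha/2)$.*

*(c) The supremum of $\Omega/\omega$ over $f_0$ and $\alpha$ is $4$.*

*Proof.* (a) The trivial design gives $\Omega\ge\omega$. For $t>0$, we have $(t-1)(K-t)\le t(\sqrt K-1)^2$. Take $t=q_z/a_z$ and use $\pi_z\ge a_z$ to obtain
$$
h\le(\sqrt K-1)^2\sum_zq_z=(\sqrt K-1)^2<4\omega.\tag{8}
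$$

(b) Put $\chi=\|f_0-1\|_2^2=\|f_0\|_2^2-1$. The stated condition is equivalent to $\omega\chi\le1$. Given a design, let $\ell_z=q_z/\pi_z$ and $c_z=2Ka_z/((K+1)\pi_z)$. Since $1+\omega=(K+1)^2/(4K)$, expanding both sides shows that
$$
\frac{(q_z-a_z)(Ka_z-q_z)}{\pi_z^2}=\omega\ell_z^2-(1+\omega)(\ell_z-c_z)^2.
$$
Because $\sum_z\pi_z=\sum_z\pi_z\ell_z=1$, it follows that
$$
h=\omega+\sum_z\pi_z\big[\omega(\ell_z-1)^2-(1+\omega)(\ell_z-c_z)^2\big].\tag{9}
$$

Let $V_z=\int\ell_z^2-(\int\ell_z)^2$. Then $\int(\ell_z-c_z)^2\ge V_z$. Since $\int\ell_zf_0=1$, we have $1-\int\ell_z=\int(\ell_z-\int\ell_z)(f_0-1)$. The Cauchy–Schwarz inequality then gives $\int(\ell_z-1)^2\le(1+\chi)V_z$. Therefore
$$
\|h\|_{-2}\le\int h\le\omega+(\omega\chi-1)\sum_z\pi_zV_z,
$$
so $\Omega=\omega$ when $\omega\chi\le1$.

Suppose now that $\omega\chi>1$. Use two labels, with
$$
q_\pm=\tfrac12\big[1\pm t(f_0-\|f_0\|_2^2)\big],\qquad a_\pm=\frac{K+1}{2K}\int q_\pm.
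$$
For small $t$ this is a design, with $\pi_\pm=1/2$ and $c_\pm=\int\ell_\pm$. By (9), $h=\omega+t^2\phi$, where
$$
\phi=\omega(f_0-\|f_0\|_2^2)^2-(1+\omega)(f_0-1)^2,\qquad \int\phi=\chi(\omega\chi-1)>0.
$$
Hence $\|h\|_{-2}=\omega+t^2\int\phi+O(t^4)>\omega$ for small $t\ne0$.

(c) Fix $K>4$, and let $f_0$ give mass at least $1-\delta$ to $[0,\delta]$. Take $a_1=a_2=K^{-1/2}$ and $q_2=1-q_1$, where $q_1=K^{-1/2}$ on $[0,\delta]$ and $q_1=1-K^{-1/2}$ elsewhere. As $\delta\to0$, we have $\pi_1\to K^{-1/2}$, so $h\ge(\sqrt K-2)(\sqrt K-1)-o(1)$ outside $[0,\delta]$.

Mix in the trivial design with weight $\delta^{1/4}$. The interval $[0,\delta]$ then contributes at most $\delta^{1/2}/\omega^2$ to $\int h^{-2}$. Thus $\sup_{f_0}\Omega\ge(\sqrt K-2)(\sqrt K-1)$, which is equivalent to $4\omega$ as $K\to\infty$. ∎

## 6. Discussion

Under non-interactive local privacy, the effective sample size for this problem is $n\Omega(f_0,\alpha)$. The uniform null is the hardest. It ties with exactly those nulls that lie within $\mathbb L_2$-distance $1/\sinh(\alpha/2)$ of it. For the others, it pays to release a coarse label first and to let the noise in the bits depend on that label.

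Some questions remain open. Above the threshold, $\Omega$ is given by a variational formula for which we have no closed form. When $e^\alpha$ is at least of order $n^{2/(4s+1)}$, we obtain the rate but not the constant. The upper bound uses the Haar structure of the class in [16], and classes defined by smooth bases may have other constants. Finally, interactive mechanisms attain faster rates [2, 4, 6], and we do not address their constants.

## Appendix A. Proof of the results

### A.1. A central limit theorem

Both bounds use the following variant of Hall's theorem for degenerate U-statistics [9].

**Lemma A.1.** *For each $n$, let $Y_1,\dots,Y_n$ be independent centred vectors in a Euclidean space, with covariances $\Gamma_i$, and put $\Gamma=\sum_i\Gamma_i$. Suppose that*
$$
\tfrac12\|\Gamma\|_F^2\to v^2,\qquad\|\Gamma\|\to0,\qquad\sum_i\|\Gamma_i\|_F^2\to0.
$$
*Suppose also that, for some $\delta_n\to0$ and all $i$, we have $|Y_i|\le n$ and $\mathbb P(|Y_i|>\delta_n)\le n^{-11}$. Then $\sum_{i<l}\langle Y_i,Y_l\rangle$ converges in law to $\mathcal N(0,v^2)$.*

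*Proof.* Splitting according to whether the norms exceed $\delta_n$ gives
$$
\begin{aligned}
E_1&:=\sum_{i<l}\mathbb E\langle Y_i,Y_l\rangle^4\le\delta_n^4\|\Gamma\|_F^2+2/n\to0,\\
E_2&:=\sum_i\mathbb E\langle Y_i,\Gamma Y_i\rangle^2\le\delta_n^2\|\Gamma\|\,\|\Gamma\|_F^2+n^{-6}\|\Gamma\|^2\to0.
\end{aligned}
$$
The variables $D_l=\sum_{i<l}\langle Y_i,Y_l\rangle$ are martingale differences. Conditioning on $Y_l$ shows that $\sum_l\mathbb ED_l^4\le E_1+3E_2\to0$.

Write $\Gamma_{>i}=\sum_{l>i}\Gamma_l$. The sum of the conditional variances of the $D_l$ is
$$
\sum_i\langle Y_i,\Gamma_{>i}Y_i\rangle+2\sum_{i<l}\langle Y_i,\Gamma_{>l}Y_l\rangle.
$$
Its mean is $\frac12(\|\Gamma\|_F^2-\sum_i\|\Gamma_i\|_F^2)\to v^2$. Its terms are uncorrelated and $\Gamma_{>l}^2\preceq\|\Gamma\|\Gamma$, so its variance is at most
$$
E_2+4\|\Gamma\|\sum_l\operatorname{tr}(\Gamma_l\Gamma_{>l}^2)\le E_2+4\|\Gamma\|^2\|\Gamma\|_F^2\to0.
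$$
Thus Lyapunov's condition holds, and the sum of the conditional variances tends to $v^2$ in probability. The martingale central limit theorem [10, Corollary 3.1] gives the claim. ∎

### A.2. Lower bound: proof of Lemma 3.1

Let $N\sim\mathcal N(0,v^2)$, $\Lambda_\infty=e^{N-v^2/2}$ and $\phi_M(t)=e^{t-v^2/2}\wedge M$. The hypotheses give $\mathbb E_0\phi_M(T)^2\to\mathbb E\phi_M(N)^2$ and
$$
\mathbb E_0[\Lambda\phi_M(T)]\to\mathbb E\phi_M(N+v^2)=\mathbb E[\Lambda_\infty\phi_M(N)].
$$
Since $\mathbb E\Lambda_\infty^2=e^{v^2}$, we get
$$
\limsup\mathbb E_0(\Lambda-\phi_M(T))^2\le\mathbb E(\Lambda_\infty-\Lambda_\infty\wedge M)^2.
$$
The right side tends to 0 as $M\to\infty$. So $\Lambda$ converges in law to $\Lambda_\infty$ under $\mathbb P_0$. It is also bounded in $\mathbb L_2$. For $\kappa>0$, we have $\Lambda\Delta\le\kappa\Delta+(\Lambda-\kappa)_+$, whence
$$
\limsup\bar{\mathbb P}(\Delta=1)\le\kappa\gamma+\mathbb E(\Lambda_\infty-\kappa)_+.
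$$
For $\kappa=\exp(v\Phi^{-1}(1-\gamma)-v^2/2)$, the right side equals $\Phi(v-\Phi^{-1}(1-\gamma))$. ∎

### A.3. Lower bound: proof of Theorem 3.2

Suppose that, along a subsequence, there are channels and tests of level $\gamma$ whose second kind error is at most $\beta$ at all alternatives with squared distance greater than $(1-7\varepsilon)\varrho_n^2$. Since $\varepsilon$ is arbitrary, it suffices to derive a contradiction.

We may assume that the output spaces are finite. Indeed, the rejection region can be approximated arbitrarily well in $\mathbb P_0$-measure by a finite union of measurable rectangles, and $\mathbb P_f\le K^n\mathbb P_0$ for all $f$. Replacing each view by its class in a finite partition preserves privacy. We can therefore arrange finite outputs, with errors at most $\gamma+1/n$ and $\beta+1/n$.

Discard outputs of probability zero, and put
$$
q_{iz}(x)=Q_i(\{z\}|x),\qquad a_{iz}=\inf_xq_{iz}(x),\qquad \pi_{iz}=\int q_{iz}f_0.
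$$
Privacy gives $0<a_{iz}\le q_{iz}\le Ka_{iz}$.

#### A.3.1. Information bound

We define an orthonormal family $\Psi$ and an integer $D$.

- In the continuous case, let $J_1$ be the least integer with $\sum_{j\ge J_1}r_j\le\varepsilon\varrho_n^2$. Let $\Psi$ consist of the Haar wavelets of levels $j_0\le j<J_1$, and put $D=2^{J_1}$. Then $D\asymp L$, and $r_j\ge c\varrho_n^2$ for $j<J_1$.
- In the discrete case, put $D=d$. For each block, take an orthonormal basis of the functions that are supported in it, are constant on cells and have integral zero. Let $\Psi$ be the union of these bases.

In both cases each $\psi\in\Psi$ is supported in one block, has integral zero, and is a step function on the regular grid with $D$ intervals. Let $\Psi_B$ be the set of those supported in $B$. It has at most $|B|D$ elements. Let $V=\operatorname{span}\Psi$.

Let $S_i$ be the orthogonal projection of $q_{iZ_i}/\pi_{iZ_i}$ onto $V$. Since $\sum_zq_{iz}=1$ is orthogonal to $V$, we have $\mathbb E_0S_i=0$. If $g\in V$ and $f_0+g\ge0$, then
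$$
\frac{d\mathbb P_{f_0+g}}{d\mathbb P_0}=\prod_i(1+\langle S_i,g\rangle),\qquad|\langle S_i,g\rangle|\le\|g/f_0\|_\infty.\tag{10}
$$
Define the following operators on $V$:
$$
H_i=\mathbb E_0[S_i\otimes S_i],\qquad H=\frac1n\sum_iH_i,\qquad G=H+\frac{\varepsilon\omega}{D}I.
$$

**Lemma A.2.** *We have $|S_i|^2\le C\omega$ and $\|H_i\|\le C$. Moreover, there is a positive profile $h'$, constant on blocks, such that for every block $B$,*
$$
\sum_{\psi\in\Psi_B}G_{\psi\psi}\le(1+2\varepsilon)|B|\,h'_B.\tag{11}
$$

*Proof.* A variable with values in $[a,b]$ and mean $m$ has variance at most $(m-a)(b-m)$ [3]. Apply this to $\ell=q_{iz}/\pi_{iz}$ under $f_0$. With $t=a_{iz}/\pi_{iz}$,
$$
\int(\ell-1)^2f_0\le(1-t)(Kt-1)\le\omega.
$$
Hence $|S_i|^2\le\omega/\min f_0$. By the Cauchy–Schwarz inequality,
$$
\langle g,H_ig\rangle=\sum_z\frac{(\int q_{iz}g)^2}{\pi_{iz}}\le\int\frac{g^2}{f_0},
$$
so $\|H_i\|\le C$.

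Bessel's inequality and the same variance bound, now for the uniform law on $B$, give
$$
\sum_{\psi\in\Psi_B}\langle q_{iz},\psi\rangle^2\le\int_B(q_{iz}-\bar q_{iz})^2\le\int_B(\bar q_{iz}-a_{iz})(Ka_{iz}-\bar q_{iz}).
$$
The family $(a_{iz}/n,\bar q_{iz}/n)$, labelled by the pairs $(i,z)$, is a design. Let $h$ be its profile. Divide the last display by $n\pi_{iz}$, sum over $(i,z)$ and use (5). This gives $\sum_{\Psi_B}H_{\psi\psi}\le(1+\varepsilon)|B|h_B$. Finally, take $h'=((1+\varepsilon)h+\varepsilon\omega)/(1+2\varepsilon)$, which is a profile by convexity. ∎

#### A.3.2. Choice of the covariance

Put $\tau=\sqrt2u/n$, and consider the compact convex set of operators on $V$
$$
\mathcal K=\{\Sigma\succeq0:\ \|G^{1/2}\Sigma G^{1/2}\|_F\le\tau\}.
$$

**Lemma A.3.** *For large $n$, there is $\Sigma_0\in\mathcal K$ with $\operatorname{tr}\Sigma_0\ge(1-4\varepsilon)\varrho_n^2$. In the continuous case it can be chosen so that $\operatorname{tr}(\Pi_j\Sigma_0)\le r_j$ for $j_0\le j<J_1$.*

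*Proof.* Let $W=\operatorname{diag}(w_\psi)$ with $w_\psi\ge0$, and let $m\ge0$ satisfy $\sum_{\Psi_B}w_\psi^{2/3}\ge|B|m$ for every block. Let $V_+$ be the span of the $\psi$ with $w_\psi>0$. We first show that some $\Sigma\in\mathcal K$ supported on $V_+$ satisfies
$$
\operatorname{tr}(W\Sigma)\ge\frac{\tau m^{3/2}}{(1+2\varepsilon)\Omega}.\tag{12}
$$
We may assume $W\ne0$. Let $G_+$ be the compression of $G$ to $V_+$, and put
$$
N=\|W^{1/2}G_+^{-1}W^{1/2}\|_F,\qquad \Sigma=\frac\tau N\,G_+^{-1}WG_+^{-1}.
$$
Then $\operatorname{tr}(G\Sigma G\Sigma)=\tau^2$, so $\Sigma\in\mathcal K$. Also $\operatorname{tr}(W\Sigma)=\tau N$.

To bound $N$, keep only the diagonal entries and use $(G_+^{-1})_{\psi\psi}\ge1/G_{\psi\psi}$. Hölder's inequality in each block and (11) then give
$$
N^2\ge\sum_\psi\frac{w_\psi^2}{G_{\psi\psi}^2}\ge\sum_B\frac{\big(\sum_{\Psi_B}w_\psi^{2/3}\big)^3}{\big(\sum_{\Psi_B}G_{\psi\psi}\big)^2}\ge\frac{m^3}{(1+2\varepsilon)^2}\int(h')^{-2}\ge\frac{m^3}{(1+2\varepsilon)^2\Omega^2}.
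$$
This proves (12).

In the discrete case, $\Psi_B$ has $|B|d-1$ elements. The lemma follows by taking $W=I$ and $m=d-2^{j_0+1}$.

In the continuous case, let $\Sigma_0$ maximize the trace over $\mathcal K$ subject to $\operatorname{tr}(\Pi_j\Sigma)\le r_j$ for $j_0\le j<J_1$. The point $\Sigma=0$ satisfies these constraints strictly. By Lagrange duality, there are $\mu_j\ge0$ such that
$$
\operatorname{tr}\Sigma_0=\sum_j\mu_jr_j+\max_{\Sigma\in\mathcal K}\sum_j(1-\mu_j)\operatorname{tr}(\Pi_j\Sigma).
$$
Put $w_j=(1-\mu_j)_+\in[0,1]$. Each block contains $|B|2^j$ wavelets of level $j$, so (12) gives
$$
\operatorname{tr}\Sigma_0\ge\sum_j(1-w_j)r_j+\frac{\tau}{(1+2\varepsilon)\Omega}\Big(\sum_j2^jw_j^{2/3}\Big)^{3/2}.
$$
By the reverse Minkowski inequality, the right side is concave in $w$. Its minimum over the cube is therefore attained at a vertex. Among vertices with a given number of ones, both terms are smallest when the ones occupy the lowest levels. Thus, for some $j_0\le J\le J_1$,
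$$
\operatorname{tr}\Sigma_0\ge\sum_{j\ge J}r_j-\varepsilon\varrho_n^2+\frac{\tau(2^J-2^{j_0})^{3/2}}{(1+2\varepsilon)\Omega}.
$$
Here $(2^J-2^{j_0})^{3/2}\ge2^{3J/2}-C\sqrt D$, and $\tau\sqrt D/\Omega=o(\varrho_n^2)$. By (3), $\operatorname{tr}\Sigma_0\ge(1-3\varepsilon-o(1))\varrho_n^2$. ∎

#### A.3.3. Definition of the prior distribution

Let $A=nG^{1/2}\Sigma_0G^{1/2}$, so that $\|A\|_F^2\le2u^2$. Obtain $A'$ from $A$ by setting to zero the eigenvalues larger than $M/\sqrt D$, where $M$ is a constant. Define
$$
\Sigma=\frac{1-\varepsilon}{n}G^{-1/2}A'G^{-1/2}\preceq(1-\varepsilon)\Sigma_0.
$$
We have $\operatorname{tr}(A-A')\le2u^2\sqrt D/M$ and $\|G^{-1}\|\le D/(\varepsilon\omega)$. The truncation therefore lowers $\operatorname{tr}\Sigma_0$ by at most $2u^2D^{3/2}/(\varepsilon Mn\omega)$. By (4), this is at most $\varepsilon\varrho_n^2$ if $M$ is large enough. Hence
$$
\operatorname{tr}\Sigma\ge(1-6\varepsilon)\varrho_n^2,\qquad\|\Sigma\|\le\frac{M\sqrt D}{\varepsilon n\omega}\le\frac{C\varrho_n^2}{D}.\tag{13}
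$$
In the continuous case we also have $\operatorname{tr}(\Pi_j\Sigma)\le(1-\varepsilon)r_j$.

Put $Y_i=\Sigma^{1/2}S_i$, $\Gamma_i=\Sigma^{1/2}H_i\Sigma^{1/2}$ and $\Gamma=\sum_i\Gamma_i$. Then $\Gamma\preceq n\Sigma^{1/2}G\Sigma^{1/2}$, and the latter operator has the same eigenvalues as $(1-\varepsilon)A'$. Along a further subsequence,
$$
\|\Gamma\|\le M/\sqrt D,\qquad\tfrac12\|\Gamma\|_F^2\to v^2,\qquad 0\le v\le(1-\varepsilon)u.\tag{14}
$$
Lemma A.2, (13) and $\operatorname{tr}\Gamma\le M\sqrt D$ give
$$
|Y_i|^2\le\frac{C\omega\varrho_n^2}{D}\to0,\qquad\sum_i\|\Gamma_i\|_F^2\le\max_i\|\Gamma_i\|\operatorname{tr}\Gamma\le\frac{C\varrho_n^2}{\sqrt D}\to0.\tag{15}
$$

Let $\xi$ be standard Gaussian in $V$, and put $g=\Sigma^{1/2}\xi$. For some $\delta_n\to0$, the following three properties hold together on an event $\mathcal E$ whose probability tends to 1.

(i) $\|g/f_0\|_\infty\le\delta_n$.

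(ii) $\|g\|_2^2>(1-7\varepsilon)\varrho_n^2$ and, in the continuous case, $\|\Pi_jg\|_2^2\le r_j$ for all $j$.

(iii) $\big||\Gamma\xi|^2-2v^2\big|\le\delta_n$ and $\sum_i|\Gamma_i\xi|^2\le\delta_n$.

For (i), each of the $D$ values of $g$ is a centred Gaussian variable with variance at most $D\|\Sigma\|\le C\varrho_n^2$, and $\varrho_n^2\log D\to0$.

For (ii), both $\operatorname{Var}\|g\|_2^2$ and $\sum_j\operatorname{Var}\|\Pi_jg\|_2^2$ are at most $2\|\Sigma\|_F^2\le C\varrho_n^4/D$. Chebyshev's inequality and a union bound apply, because $r_j\ge c\varrho_n^2$ on the levels used.

For (iii), $|\Gamma\xi|^2$ has mean $\|\Gamma\|_F^2$ and variance $2\operatorname{tr}\Gamma^4\to0$. The mean of $\sum_i|\Gamma_i\xi|^2$ tends to 0 by (15).

By (i) and (ii), on $\mathcal E$ the function $f_0+g$ is a density and an admissible alternative at the required distance. Let $\bar{\mathbb P}$ be the mixture of the laws $\mathbb P_{f_0+g}$, conditionally on $\mathcal E$.

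#### A.3.4. Conclusion

We check the hypotheses of Lemma 3.1. Let $\xi'$ be an independent copy of $\xi$, with corresponding $g'$ and $\mathcal E'$. On $\mathcal E\cap\mathcal E'$, the numbers $1+\langle g,H_ig'\rangle$ are nonnegative. By (10) and (14),
$$
\begin{aligned}
\mathbb E_0\Lambda^2&=\mathbb E\Big[\prod_i(1+\langle g,H_ig'\rangle)\,\Big|\,\mathcal E\cap\mathcal E'\Big]\\
&\le\frac{\mathbb Ee^{\langle\xi,\Gamma\xi'\rangle}}{\mathbb P(\mathcal E)^2}=\frac{\det(I-\Gamma^2)^{-1/2}}{\mathbb P(\mathcal E)^2}\to e^{v^2}.
\end{aligned}
$$

Let $T=\sum_{i<l}\langle Y_i,Y_l\rangle$. Under $\mathbb P_0$, it converges to $\mathcal N(0,v^2)$ by (14), (15) and Lemma A.1.

Now fix any sequence of values of $\xi$ in $\mathcal E$, and work under $\mathbb P_{f_0+g}$. By (10), the mean of $Y_i$ is $m_i=\mathbb E_0[\langle S_i,g\rangle Y_i]=\Gamma_i\xi$. Since $|\langle S_i,g\rangle|\le\delta_n$, the second moment matrix of $Y_i$ lies between $(1-\delta_n)\Gamma_i$ and $(1+\delta_n)\Gamma_i$. The Cauchy–Schwarz inequality gives $m_i\otimes m_i\preceq\delta_n^2\Gamma_i$. Hence
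$$
(1-2\delta_n)\Gamma_i\preceq\operatorname{Cov}Y_i\preceq(1+\delta_n)\Gamma_i,
$$
and Lemma A.1 applies to the vectors $Y_i-m_i$ with the same $v$. With $m=\sum_im_i=\Gamma\xi$,
$$
T=\sum_{i<l}\langle Y_i-m_i,Y_l-m_l\rangle+\sum_i\langle Y_i-m_i,m-m_i\rangle+\tfrac12\Big(|m|^2-\sum_i|m_i|^2\Big).
$$
By (iii), the last term tends to $v^2$. The middle term is centred, with variance at most $4\|\Gamma\|(|m|^2+\sum_i|m_i|^2)\to0$. So $T$ converges to $\mathcal N(v^2,v^2)$. The sequence in $\mathcal E$ was arbitrary, so this convergence is uniform over $\mathcal E$ and also holds under $\bar{\mathbb P}$.

Lemma 3.1 bounds the limiting power under $\bar{\mathbb P}$ by $\Phi(v-\Phi^{-1}(1-\gamma))$. This is less than $1-\beta$ because $v<u$, which is the required contradiction. ∎

### A.4. Upper bound: proof of Theorem 4.3

Put $\theta=\sqrt L\,|p-p^0|$, $\kappa^2=\omega/(n\sqrt L)$ and $Y_i=\kappa(U_i-p)$.

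#### A.4.1. Moments

Let $\pi_z(p)=\sum_mq_{zm}p_m$. By (6), a view has law
$$
\Big[\pi_z(p)+(K-1)a_z\sum_mp_m(b_m-y_{zm})\Big]P_z(b).
$$
Under $P_z$, the variables $b_k-y_{zk}$ are independent and centred. Their second and third moments are $y_{zk}(1-y_{zk})$ and $y_{zk}(1-y_{zk})(1-2y_{zk})$. Put
$$
h_{zk}=\frac{(K-1)^2a_z^2\,y_{zk}(1-y_{zk})}{\pi_z},\qquad\text{so that}\qquad\sum_zh_{zk}=h_k.
$$
It follows that $\mathbb EU_{ik}=p_k$, that $\mathbb EU_{ik}U_{ik'}=0$ for $k\ne k'$, and that
$$
\mathbb EU_{ik}^2=\frac1{h_k^2}\sum_zh_{zk}\,\frac{\pi_z(p)+(K-1)a_zp_k(1-2y_{zk})}{\pi_z}.
$$
By Lemma 4.1, $|\pi_z(p)/\pi_z-1|\le C\sum_m|p_m-p_m^0|\le C\theta$. Since $a_z\le\pi_z$ and $h_k\ge\varepsilon\omega$,
$$
\big|\mathbb EU_{ik}^2-1/h_k\big|\le C(\theta+Kp_k)/\omega.
$$

Define
$$
\Gamma=\sum_i\operatorname{Cov}Y_i=\frac{\omega}{\sqrt L}\big(\operatorname{diag}(\mathbb EU_{1k}^2)-pp^{\mathsf T}\big),\qquad\Gamma_*=\frac1{\sqrt L}\operatorname{diag}(\omega/h_k).
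$$
Using $\omega|p|^2\le K|p|$ and $|p|\le(C+\theta)/\sqrt L$, we obtain
$$
\|\Gamma-\Gamma_*\|_F\le C\theta+CK|p|/\sqrt L\le C(\theta+K/L).\tag{16}
$$
Moreover $\|\Gamma_*\|\to0$, and
$$
\sigma^2:=\tfrac12\|\Gamma_*\|_F^2=\frac{\omega^2}{2\|h\|_{-2}^2}
$$
is bounded away from 0 and $\infty$.

#### A.4.2. Size of the summands

By (4) and $\omega\le L$, we have $\sqrt L\log L=o(n)$. Treating $n\le L$ and $n>L$ separately gives $\sqrt L\log n=o(n)$. Since $|U_{ik}|\le(K-1)/(\varepsilon\omega)$, we always have
$$
|Y_i|^2\le CK\sqrt L/n\le CL^{3/2}/n=o(n^2).
$$

Put $t_z=\sum_ky_{zk}$. Conditionally on $(X_i,z)$, we have $\mathbb E\exp(\sum_kb_k)\le\exp(1+2t_z)$. Hence $\sum_kb_k\le1+2t_z+11\log n$ with probability at least $1-n^{-11}$. On this event, the inequality $(b_k-y_{zk})^2\le b_k+y_{zk}$ gives
$$
|U_i|^2\le\frac C{\omega^2}\,\frac{(K-1)^2a_z^2}{\pi_z^2}\,(t_z+\log n).
$$
Now $t_z\le L$ and $(K-1)a_zt_z\le\sum_kq_{zk}\le CL\pi_z$. Therefore
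$$
\frac{(K-1)^2a_z^2}{\pi_z^2}\,t_z\le CL\min\{(K-1)^2,K-1\}\le CL\omega.
$$
Also $(K-1)^2=4K\omega\le4L\omega$. So, with probability at least $1-n^{-11}$,
$$
|Y_i|^2\le C\sqrt L\log n/n\to0.
$$
The size conditions of Lemma A.1 thus hold, uniformly in $p$.

#### A.4.3. Conclusion

Write
$$
\hat T=\sum_{i<l}\langle Y_i,Y_l\rangle+\kappa(n-1)\sum_i\langle Y_i,p-p^0\rangle+\mu,\qquad\mu=\frac{(n-1)\omega\theta^2}{2L^{3/2}}\asymp\frac{\theta^2}{\varrho_n^2}.
$$
The first two terms are centred and uncorrelated. Their variances are at most $\frac12\|\Gamma\|_F^2$ and $2\mu\|\Gamma\|$.

Consider a sequence of vectors $p$ along which $\mu$ is bounded. Then $\theta\to0$, so (16) gives $\|\Gamma\|\to0$ and $\frac12\|\Gamma\|_F^2-\sigma^2\to0$. The $Y_i$ are i.i.d., so $\sum_i\|\operatorname{Cov}Y_i\|_F^2=\|\Gamma\|_F^2/n\to0$. Applying Lemma A.1 along subsequences on which $\sigma$ converges shows that
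$$
(\hat T-\mu)/\sigma\ \text{ converges in law to }\ \mathcal N(0,1).\tag{17}
$$
Taking $p=p^0$, we see that the threshold of the test is $\sigma\Phi^{-1}(1-\gamma)+o(1)$.

Now take any sequence of vectors $p$ satisfying (7). After passing to a subsequence, either $\mu\to\infty$ or $\mu$ is bounded.

If $\mu\to\infty$, then $\|\Gamma\|_F\le C(1+\theta)\le C\sqrt\mu$ by (16). Hence $\operatorname{Var}\hat T\le C\mu^{3/2}=o(\mu^2)$, and the second kind error tends to 0.

If $\mu$ is bounded, then (17) holds, and
$$
\frac\mu\sigma=\frac{(n-1)\|h\|_{-2}\,\theta^2}{\sqrt2\,L^{3/2}}\ge(1+\varepsilon)u-o(1).
$$
The upper limit of the second kind error is then at most $\Phi(\Phi^{-1}(1-\gamma)-(1+\varepsilon)u)<\beta$. Since the sequence was arbitrary, the theorem follows. ∎

### A.5. Proof of Corollary 2.2

Put $L_0=n^{2/(4s+1)}$. By passing to subsequences, we may assume that $K/L_0\to0$ or that $K/L_0$ is bounded below. In the first case the claim follows from Theorem 2.1.

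In the second case the claimed order is $n^{-2s/(4s+1)}$, and the lower bound is the non-private one [11]; see also (1). For the upper bound, suppose that $M_n=\rho_n^*n^{2s/(4s+1)}\to\infty$ along a subsequence. Define $\alpha'$ by $e^{\alpha'}=L_0/(M_n\wedge\log n)$. For large $n$ we have $\alpha'\le\alpha$, so every $\alpha'$-private channel is $\alpha$-private. Theorem 2.1 at level $\alpha'$ then gives $M_n\le CM_n^{2s/(4s+3)}$, a contradiction. ∎
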